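\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PSPACE}{\textup{PSPACE}}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{rem}[defn]{Remark}

\title[A Complexity Dichotomy for Martingale Optimal Transport]{A Complexity Dichotomy for Multi-Marginal Martingale Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We classify the complexity of multi-marginal martingale optimal transport on the real line for all continuous piecewise polynomial payoffs of the average, the realized variance, the maximum and the terminal value. Sums of a lookback payoff and an explicit quadratic expression can be treated in polynomial time. Every other payoff, in particular the Asian call and the call on realized variance, leads to a PSPACE-complete problem. For cubic polynomials of the path, even an error of $n^{-\alpha}$ with $n$ marginals is PSPACE-hard to achieve.
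\end{abstract}

\maketitle

\section{Introduction}
Let $\mu_1,\dots,\mu_n$, $n\ge2$, be probability measures on $\R$ that increase in convex order, and let $S_1,\dots,S_n$ be the coordinate process on $\R^n$. We write $\mathcal M(\mu_1,\dots,\mu_n)$ for the set of laws $\Q$ under which $S$ is a martingale with $S_t\sim\mu_t$ for all $t$. It is non-empty by \cite{strassen}. For a payoff $c:\R^n\to\R$, the \emph{martingale optimal transport (MOT)} problem of \cite{bhp} asks for the model-free price bounds
\begin{equation}\label{eq_mot}
\underline P(c):=\inf_{\Q\in\mathcal M(\mu_1,\dots,\mu_n)}\E_\Q[c(S)],\qquad \overline P(c):=-\underline P(-c).
\end{equation}

For some payoffs there are solutions with arbitrarily many marginals. Examples are lookback options \cite{hlost}, sums of two-date costs of Spence--Mirrlees type \cite{nst}, and convex functions of the continuously monitored quadratic variation \cite{cot}. For Asian options the theory covers one or two marginals \cite{ck,stebegg}, and the numerical study \cite{ekk} points out that no theoretical solution is known for several marginals.

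Solving \eqref{eq_mot} directly is expensive, because the linear program has a size that is exponential in $n$. The c-convex duality of Sester \cite{sester} removes all inequality constraints and leaves only the static positions as unknowns. It was proposed as a basis for new algorithms. This raises the question of which payoffs admit an efficient solution at all.

We answer this question for contracts written on the four usual statistics of a price path. The lookback options lie on the tractable side. The bounds for the Asian call are as hard to compute as any problem that can be solved with polynomial memory.

\subsection{The multi-period convex duality result}
Throughout, $\mu_t$ has a finite support $\X_t$, and all atoms and weights are rational numbers written in binary. The convex order gives $\X_t\subseteq\operatorname{conv}\X_{t+1}$. Extend a function $f:\X_{t+1}\to\R$ by $+\infty$. Its convex biconjugate $f^{**}(x)$ at $x\in\X_t$ is then the least expectation of $f$ under a law with mean $x$ on at most two points of $\X_{t+1}$. In this setting the result of \cite{sester} is a form of linear programming duality and reads as follows.

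\begin{prop}[\cite{sester}, Proposition 2.1]\label{prop_dual}
For $u=(u_2,\dots,u_n)$ with $u_t:\X_t\to\R$, put $c_n(u,x_1,\dots,x_n):=c(x_1,\dots,x_n)-\sum_{t=2}^nu_t(x_t)$ and
\[
c_t(u,x_1,\dots,x_t):=\big(c_{t+1}(u,x_1,\dots,x_t,\cdot)\big)^{**}(x_t),\qquad t=n-1,\dots,1.
\]
Then $\underline P(c)=\sup_u\Phi(u)$, where $\Phi(u):=\E_{\mu_1}[c_1(u,S_1)]+\sum_{t=2}^n\E_{\mu_t}[u_t(S_t)]$.
\end{prop}

The recursion can be run depth first, so it needs little memory. We show that, outside an explicit family of payoffs, the problem is complete for this amount of memory.

\section{Main result}
Consider the average, the realized variance and the maximum,
\[
A:=\frac1n\sum_{t=1}^nS_t,\qquad V:=\sum_{t=2}^n(S_t-S_{t-1})^2,\qquad M:=\max_{t\le n}S_t .
\]
The vector $(A,V,M,S_n)$ takes values in $D:=\{(a,v,m,x)\in\R^4: v\ge0,\ m\ge a,\ m\ge x\}$.

\begin{defn}
A \emph{contract} is a continuous function $F:D\to\R$ with the following property. Finitely many rational hyperplanes, each meeting the interior of $D$, cut $D$ into cells, and on each cell $F$ is a polynomial with rational coefficients. The payoff of $F$ is $c_F:=F(A,V,M,S_n)$.
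\end{defn}

For a fixed contract $F$, the \emph{lower bound problem} has as input the marginals $\mu_1,\dots,\mu_n$ and a rational number $\tau$, and asks whether $\underline P(c_F)\le\tau$. The \emph{upper bound problem} asks whether $\overline P(c_F)\ge\tau$. The number $n$ is part of the input.

\begin{thm}\label{thm_main}
Let $F$ be a contract.
\begin{itemize}
\item[(i)] Suppose that
\begin{equation}\label{eq_form}
F(a,v,m,x)=q(a,\,x,\,x^2-v)+h(m,x)\quad\text{on }D
\end{equation}
for some function $h$ and some rational polynomial $q$ of degree at most two. Then $\underline P(c_F)$ and $\overline P(c_F)$ can be computed in polynomial time.
\item[(ii)] Otherwise the lower and the upper bound problem are both \PSPACE-complete under polynomial-time many-one reductions. This remains true for marginals with at most six atoms each, all lying in a compact interval that depends only on $F$.
\end{itemize}
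\end{thm}

Modulo functions of $(m,x)$, the contracts in (i) are spanned by the seven polynomials
\[
a,\quad a^2,\quad ax,\quad a(x^2-v),\quad v,\quad vx,\quad (x^2-v)^2 .
\]
Hence (ii) applies to the Asian calls $(a-K)^+$ and $(x-a)^+$, to the variance call $(v-K)^+$ with $K>0$, and even to $a^3$, $v^2$ and $ax^2$.

The proof of (ii) uses exponentially small price differences. If the payoff may be an arbitrary polynomial of the path, a coarse approximation is already hard. Polynomials of degree two have the same expectation under every $\Q\in\mathcal M(\mu_1,\dots,\mu_n)$, since $\E_\Q[S_sS_t]=\E_{\mu_s}[S_s^2]$ for $s\le t$. The degree in the next result is therefore the smallest possible.

\begin{thm}\label{thm_cubic}
Fix $\alpha>0$. Let the input consist of marginals on $[-1,1]$ with at most four atoms each, and of a rational polynomial $c$ of degree at most three whose coefficients have absolute sum at most one. Then it is \PSPACE-hard to compute $\underline P(c)$ up to an error of $n^{-\alpha}$. The exact value can be computed in polynomial space.
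\end{thm}

The two theorems are proved in Sections~\ref{sec_proof} and~\ref{sec_cubic}.

\begin{rem}~
\begin{itemize}
\item[(a)] Unless $\mathrm P=\PSPACE$, the Asian option with $n$ marginals has no solution formula that can be evaluated in polynomial time. Shifting and scaling the hard instances for the strike $0$ gives the same conclusion for any rational strike $K>0$ and positive prices.
\item[(b)] Without the martingale constraint, the corresponding decision problems are in $\mathrm{NP}$, because some optimal coupling has at most $\sum_t|\X_t|$ atoms.
\item[(c)] In the instances built for Theorem~\ref{thm_main}, the marginals determine the law of every pair $(S_{t-1},S_t)$. The difficulty comes entirely from the dependence on the earlier past.
\item[(d)] These are worst-case statements. We make no claim about particular families of marginals, such as log-normal ones.
\end{itemize}
\end{rem}

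\subsection{Discussion of the theorems and relation to numerics}
Fix a contract and a compact interval containing the marginals. One can round the summands of $A$ and $V$ down to a grid and add the rounded running sums to the state, in the manner of \cite{ekk}. The linear program of Section~\ref{sec_upper} then achieves an error $\eta$ in time polynomial in the input and in $1/\eta$. Theorem~\ref{thm_main} decides when $1/\eta$ can be replaced by $\log(1/\eta)$: unless $\mathrm P=\PSPACE$, exactly for the contracts \eqref{eq_form}. By Theorem~\ref{thm_cubic}, under the same assumption, no method for general payoffs is polynomial in $n$ and $1/\eta$, whether it is based on \cite{go}, \cite{ek} or \cite{sester}.

The theorems also limit the size of hedges. Suppose that in every instance of Theorem~\ref{thm_cubic} some semi-static sub-hedge on $\X_1\times\dots\times\X_n$, with price at least $\underline P(c)-n^{-\alpha}$, were computable by a Boolean circuit of polynomial size. One could then certify lower bounds on $\underline P(c)$ by guessing the circuit and checking the hedging inequality on all paths. This would give $\PSPACE=\Sigma_2^p$. The same holds for optimal sub-hedges in Theorem~\ref{thm_main}(ii). The argument covers ReLU networks with rational weights and a description of polynomial length. Optimal static positions always have such a description (Section~\ref{sec_upper}), so the obstruction lies in the dynamic part of the hedge.

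The closest earlier work is that of Altschuler and Boix-Adser\`a \cite{ab}, who prove $\mathrm{NP}$-hardness for several multi-marginal transport problems without a martingale constraint. Hardness results for pricing in a given model appear in \cite{bp,cjs}. Games against nature \cite{papa}, subset-sum games \cite{fj,travers} and Markov decision processes with a budget \cite{hk} are known to be \PSPACE-complete. Lemma~\ref{lem_game} and its reduction to a single equation are standard encodings of this kind. The new work is to realize such a game when all marginals are prescribed and the payoff is an arbitrary fixed contract not of the form \eqref{eq_form}.

\section{Proof of Theorem~\ref{thm_main}}\label{sec_proof}
The class of contracts and the form \eqref{eq_form} are invariant under $F\mapsto-F$, so it suffices to treat $\underline P$. After the upper complexity bounds, we show that the failure of \eqref{eq_form} is witnessed by one martingale jump. Such a jump lets the payoff correlate a late decision with the sum of many small earlier moves. We prove that optimizing this correlation is \PSPACE-hard, and then embed it into \eqref{eq_mot}.

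\subsection{The upper complexity bounds}\label{sec_upper}
Assume \eqref{eq_form}. Each of $A$, $S_n$ and $S_n^2-V$ has the form
\[
f_1(S_1)+\sum_{t=2}^nf_t(S_{t-1})(S_t-S_{t-1}).
\]
Indeed, for $t\ge2$ take $f_t(x)=(n-t+1)/n$, $1$ and $2x$, and take $f_1(x)=x$, $x$ and $x^2$, respectively. Martingale increments are orthogonal. Hence there are explicit rational polynomials $g_t$ such that
\begin{equation}\label{eq_local}
\E_\Q\big[q(A,S_n,S_n^2-V)\big]=\sum_{t=2}^n\E_\Q[g_t(S_{t-1},S_t)]\quad\text{for all }\Q\in\mathcal M(\mu_1,\dots,\mu_n).
\end{equation}
Thus $\E_\Q[c_F]$ is linear in the polynomially many numbers
\[
\pi_t(m,x,x'):=\Q\big(\max\nolimits_{s\le t}S_s=m,\ S_t=x,\ S_{t+1}=x'\big).
\]
They are non-negative and satisfy linear constraints: the marginal conditions, conservation of mass along $(m,x)\mapsto(m\vee x',x')$ starting from $m=x$, and $\sum_{x'}(x'-x)\pi_t(m,x,x')=0$. Conversely, any solution of these constraints defines a Markov chain whose second coordinate has a law in $\mathcal M(\mu_1,\dots,\mu_n)$ and whose first coordinate is the running maximum. So $\underline P(c_F)$ is the value of a linear program of polynomial size, which proves (i).

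Now let $c$ be the payoff of any contract, or a cubic polynomial as in Theorem~\ref{thm_cubic}. Its values on $\X_1\times\dots\times\X_n$ are computable in polynomial time and have a common denominator of polynomial length. Unfolding Proposition~\ref{prop_dual} writes $\Phi$ as a minimum of finitely many affine functions of $u$, one for each choice of a two-point law after every history.

Let $b$ be a common denominator of the atoms. Given $S_1$, all path probabilities under such a choice are multiples of the reciprocal of the integer
\[
\prod_{t=2}^n\ \prod_{y,y'\in\X_t,\ y<y'}b\,(y'-y),
\]
which has polynomial length. So each of the affine functions has coefficients of polynomial length. Since $\Phi$ is bounded above, it has a maximizer of polynomially bounded length, see \cite[Section 10.2]{schrijver}.

We enumerate all $u$ up to that length and evaluate $\Phi(u)$ by depth-first recursion. At depth $t$ it suffices to store the current history and the $|\X_{t+1}|$ values $c_{t+1}(u,x_1,\dots,x_t,\cdot)$. They have polynomial length for the same reason. Hence $\underline P(c)$ is computable in polynomial space.

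\subsection{Contracts without a defect}
Let $D_0$ be $D$ with the hyperplanes of the contract $F$ removed. It is relatively open in $D$, and $F$ agrees with a polynomial near each of its points. Derivatives on $D_0$ are those of this polynomial.

A \emph{configuration} is a tuple $(y,v,m,x,\lambda,z_-,z_+)$ with $v>0$, $m>x\vee y$, $0<\lambda<1$ and $z_-<0<z_+$. We put $a:=(1-\lambda)y+\lambda x$ and
\[
\omega(z):=\big(a+\lambda z,\ v+z^2,\ m\vee(x+z),\ x+z\big)\in D .
\]
These are the final statistics of a path that has average $y$, variance $v$, maximum $m$ and value $x$ when a fraction $\lambda$ of the dates remains, and that then jumps by $z$ and stays constant. Let $p_\pm$ be the weights of the centred law on $\{z_-,z_+\}$. If $\omega(z_-),\omega(0),\omega(z_+)\in D_0$, the \emph{defect} of a function $\phi:D_0\to\R$ is
\[
p_-\phi(\omega(z_-))+p_+\phi(\omega(z_+))-\phi(\omega(0)).
\]

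\begin{lem}\label{lem_defect}
If $\phi:D_0\to\R$ is a polynomial on each cell and all its defects vanish, then $\phi$ is an affine function of $(a,x,x^2-v)$.
\end{lem}

\begin{proof}
Fix a value $m$ whose level set is not one of the hyperplanes. Regard $\phi$ as a locally bounded, almost everywhere defined function on the convex set $O_m:=\{(a,v,x):a<m,\ v>0,\ x<m\}$. For $\psi\in C_c^\infty(O_m)$ and small $\lambda>0$, the function
\[
g(z):=\int\phi(a+\lambda z,v+z^2,m,x+z)\,\psi(a,v,x)\,da\,dv\,dx
\]
is smooth near $0$. The vanishing of the defects gives $(g(z_+)-g(0))/z_+=(g(z_-)-g(0))/z_-$ for all small $z_-<0<z_+$. Hence $g$ is affine near $0$, and $g''(0)=g'''(0)=0$. Both derivatives are polynomials in $\lambda$. With $\Lambda:=\lambda\partial_a+\partial_x$ we obtain, in distributions on $O_m$ and for all $\lambda$,
\[
(\Lambda^2+2\partial_v)\phi=0,\qquad(\Lambda^3+6\Lambda\partial_v)\phi=0 .
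\]
These equations imply $\Lambda\phi_v=0$ and then $\phi_{vv}=0$. Comparing powers of $\lambda$ gives
\[
\phi_{aa}=\phi_{ax}=\phi_{av}=\phi_{xv}=\phi_{vv}=0,\qquad \phi_{xx}=-2\phi_v .
\]
So on this slice $\phi$ equals a polynomial $P_m(a,v,x)$ that is affine in $(a,x,x^2-v)$. In particular, $z\mapsto P_m(a+\lambda z,v+z^2,x+z)$ is affine.

Now let $m_1<m_2$ be two such values. Consider two configurations that differ only in $m\in\{m_1,m_2\}$ and satisfy $x+z_+>m_2$. They share the point $\omega(z_+)$, which lies in the facet $\{m=x\}$ of $D$. None of the hyperplanes contains this facet. So for almost every choice of the other parameters, all points involved belong to $D_0$. The vanishing of the two defects yields
\[
\phi(\omega(z_+))=P_{m_i}(a+\lambda z_+,v+z_+^2,x+z_+),\qquad i=1,2.
\]
Thus $P_{m_1}=P_{m_2}$ on a set of positive measure, hence everywhere. The claim follows since $\phi$ is a polynomial on each cell.
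\end{proof}

From now on, assume that $F$ is not of the form \eqref{eq_form}. Then one of the following holds.
\begin{itemize}
\item[] \emph{Case 1.} The function $\partial_aF$ has a non-zero defect.
\item[] \emph{Case 2.} We have $F=q(a,x,x^2-v)+\widetilde F$, where $q$ is a rational polynomial of degree at most two, the contract $\widetilde F$ does not depend on $a$, and $\partial_v\widetilde F$ has a non-zero defect.
\end{itemize}
To see this, suppose that Case 1 fails. By Lemma~\ref{lem_defect}, $\partial_aF$ is affine in $(a,x,x^2-v)$. Its coefficients are rational, as can be read off on one cell. A contract is locally Lipschitz, so integration in $a$ gives the decomposition in Case 2. If $\partial_v\widetilde F$ had only zero defects, it would be affine in $(x,x^2-v)$, and integration in $v$ would give \eqref{eq_form}.

\subsection{A hard problem for martingale differences}
Fix a language $\mathsf L\in\PSPACE$. Given $U\subseteq\{1,\dots,r\}$, a \emph{play} is a random vector $\xi\in\{-1,1\}^r$ such that, for every $j\in U$, the sign $\xi_j$ is conditionally fair given $\xi_1,\dots,\xi_{j-1}$.

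\begin{lem}\label{lem_game}
From a word one can compute in polynomial time a set $U$ and an integer $\ell\times r$ matrix $W$, with $\sum_j|W_{ij}|\le6$ for all $i$, such that:
\begin{itemize}
\item[(a)] if the word is in $\mathsf L$, some play satisfies $W\xi=0$ a.s.\ and $\E[\xi_j]=0$ for all $j$;
\item[(b)] otherwise every play satisfies $\PP(W\xi\ne0)\ge1/2$.
\end{itemize}
\end{lem}

\begin{proof}
We use Shamir's theorem \cite{shamir}, in its form with public coins and perfect completeness \cite[Chapter 8]{arora}. It provides, in polynomial time, a Boolean circuit whose input bits $b_2,b_3,\dots$ are revealed in order. Some bits are fair coins, and the others are chosen by a prover who sees the past. For words in $\mathsf L$, some prover makes the circuit accept surely. For other words, every prover, randomized or not, is accepted with probability at most $1/2$.

Write the circuit with NOT and AND gates. Append further prover bits and impose linear equations as follows. A gate $g=\neg b$ gives a bit $g$ and the equation $g+b=1$. A gate $g=b\wedge b'$ gives two bits $g,s$ and the equation $b+b'=2g+s$. The output bit must equal $1$. This system can be satisfied by the appended bits exactly when the circuit accepts.

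Substitute $b_j=(1+\xi_1\xi_j)/2$ for all bits, where $\xi_1$ is an additional sign, and multiply each equation by $2\xi_1$. We obtain a homogeneous system $W\xi=0$ with absolute row sums at most $6$. Let $U$ consist of $1$ and the indices of the coins. Every play induces a randomized prover, which gives (b). For (a), use a prover who always succeeds and take $\xi_1$ fair and independent of the bits.
\end{proof}

Let $\rho_1,\dots,\rho_k$ be centred laws. We call $(Z,B)$ \emph{feasible} if $Z_1,\dots,Z_k$ is a martingale difference sequence with $Z_j\sim\rho_j$, and $B$ is any $\{0,1\}$-valued variable on the same space with $\PP(B=1)=1/2$. Put
\[
T:=Z_1+\dots+Z_k,\qquad G:=\sup\{\E[BT]:(Z,B)\text{ feasible}\}.
\]
Replacing $B$ by $1-B$ shows that the corresponding infimum is $-G$.

\begin{prop}\label{prop_core}
From a word one can compute in polynomial time rational symmetric laws $\rho_1,\dots,\rho_k$ on $[-1,1]$ with at most four atoms each, and rational numbers $\gamma$ and $\delta\in(0,1]$, such that $G\ge\gamma+\delta$ if the word is in $\mathsf L$, and $G\le\gamma-\delta$ otherwise.
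\end{prop}

\begin{proof}
We construct laws on $\R$ and rescale at the end.

\emph{Step 1: one equation.} Take $W$ and $U$ from Lemma~\ref{lem_game} and set $w_j:=\sum_i7^iW_{ij}$. The entries of $W\xi$ lie in $[-6,6]$, so $W\xi=0$ if and only if $w\cdot\xi=0$. Changing the sign of a variable, or deleting a variable of weight zero, preserves (a) and (b) for this equation. We may thus assume that all $w_j\ge1$. Put $\bar w:=\sum_jw_j$ and $H:=48\bar w^2$.

\emph{Step 2: minimizing the absolute value.} For $j\in U$, let $\rho_j$ be uniform on $\{\pm w_j\}$ and put $\tau_j:=0$. For $j\le r$ outside $U$, put $\tau_j:=w_j/(H^j+w_j)$ and
\[
\rho_j:=\frac{1-\tau_j}2\big(\delta_{w_j}+\delta_{-w_j}\big)+\frac{\tau_j}2\big(\delta_{H^j}+\delta_{-H^j}\big).
\]
Let $Z_1,\dots,Z_r$ be martingale differences with these laws. Write $T_0$ for their sum, $\xi_j:=\operatorname{sign}Z_j$ and $I_j:=\one_{\{|Z_j|=H^j\}}$. Then $\xi$ is a play, and
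\[
\Big|\,|T_0|-|w\cdot\xi|-\sum_jH^jI_j\Big|\le\sum_jI_j\,\big(2\bar w+4H^{j-1}\big).
\]
Indeed, the left side vanishes if all $I_j$ are zero. Otherwise let $j$ be the last index with $I_j=1$, and use $\big||T_0|-H^j\big|\le\bar w+2H^{j-1}$, $|w\cdot\xi|\le\bar w$ and $\sum_{1\le i<j}H^i\le2H^{j-1}$. Since $\tau_j\le w_j/H^j$, the right side has expectation at most $6\bar w^2/H=1/8$. With $C_0:=\sum_j\tau_jH^j$ we get
\begin{equation}\label{eq_abs}
\big|\E|T_0|-C_0-\E|w\cdot\xi|\big|\le1/8 .
\end{equation}
If the word is not in $\mathsf L$, then $\E|w\cdot\xi|\ge1/2$, and so $\E|T_0|\ge C_0+3/8$.

If the word is in $\mathsf L$, take a play $\xi^*$ as in (a). Using independent coins, let $Z_j:=w_j\xi_j^*$ with probability $1-\tau_j$ and $Z_j:=-H^j\xi^*_j$ otherwise. These are martingale differences, because $(1-\tau_j)w_j=\tau_jH^j$ for $j\notin U$. They have the laws $\rho_j$, because each $\xi_j^*$ is fair. Moreover $\PP(\xi\ne\xi^*)\le\bar w/H$, so $\E|w\cdot\xi|\le1/48$. By \eqref{eq_abs}, $\E|T_0|\le C_0+1/6$.

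\emph{Step 3: turning the minimum into a maximum.} Let $N=2^l$ be the least power of two with $N\ge rH^r$, so that $|T_0|\le N$. Append the $l+1$ symmetric two-point laws with atoms
\[
\pm\tfrac12,\ \pm1,\ \dots,\ \pm2^{l-2},\quad\text{and}\quad\pm\tfrac{N+1}2 .
\]
The martingale property forces the corresponding variables to be independent of each other and of $T_0$. Their sum $Y$ is uniform on $\{\pm1,\dots,\pm N\}$. For an integer $s$ with $|s|\le N$ we have $\sum_{u=-N}^N|s+u|=N^2+N+s^2$. Therefore $T=T_0+Y$ satisfies
\[
\E|T|=\frac{N^2+N+\Sigma-\E|T_0|}{2N},\qquad \Sigma:=\E[T_0^2]=\sum_{j\le r}\operatorname{Var}(\rho_j).
\]
Note that $\Sigma$ does not depend on the choice of $Z$.

Next, $G=\frac12\sup\E|T|$. Indeed, $\E[BT]=\E[(B-\frac12)T]\le\frac12\E|T|$. For the converse, multiply $Z$ by an independent fair sign, which makes $T$ symmetric. Then let $B=\one_{\{T>0\}}$ when $T\neq0$, and toss a fair coin when $T=0$.

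By Step 2, the claimed inequalities hold with
\[
\gamma=\frac{N^2+N+\Sigma-C_0-1/4}{4N},\qquad\delta=\frac1{48N}.
\]
Finally, divide all atoms, $\gamma$ and $\delta$ by $N$. All numbers have polynomial length.
\end{proof}

\subsection{The embedding}\label{sec_embed}
In Case 1 put $\phi:=\partial_aF$. In Case 2 put $\phi:=\partial_v\widetilde F$. The configurations at which $\phi$ has a non-zero defect form a non-empty open set. We fix a rational one for which there is a rational sequence $y=y_0,y_1,\dots,y_d=x$ with
\[
\max_iy_i=m,\qquad\sum_{i=1}^d(y_i-y_{i-1})^2=v .
\]
This is possible: go from $y$ to $m$ and on to $x$ in small steps, add one downward excursion from $x$ that brings the sum of squares close to $v$, and then adjust $v$.

Fix an integer $R$ such that all $y_i$ and $x+z_\pm$ lie in $[-R+1,R-1]$. These choices, and the constants in $O(\cdot)$ below, depend only on $F$.

\medskip
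\emph{Step 1: the marginals.} The levels $\pm R$ will be absorbing, and a path is \emph{alive} until it reaches one of them. A \emph{move} from $u$ to $u'$ is the following martingale step. If $u'>u$, it leads to $u'$ or to $-R$. If $u'<u$, it leads to $u'$ or to $R$. If $u'=u$, nothing happens. For $|u'|\le R-1$, a move ends in absorption with probability at most $|u'-u|$.

Take $\rho_1,\dots,\rho_k,\gamma,\delta$ from Proposition~\ref{prop_core}. Put
\[
n:=Lk,\qquad\theta:=\frac{\delta}{L'n^3},\qquad\varepsilon:=3k\theta,
\]
where $L$ and then $L'$ are large integers depending only on $F$, with $\lambda L$ an integer. In particular we assume $x+2\theta<m$ and $\varepsilon\le1/2$. Let $\mu_1,\dots,\mu_n$ be the marginals of the Markov martingale whose living paths behave as follows.
\begin{enumerate}
\item They equal $y$ on the first $(1-\lambda)n-d-3k$ dates.
\item They move successively to $y_1,\dots,y_d=x$.
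\item They pass through $k$ \emph{blocks} of three steps. In block $j$ they move to $x+\theta$, jump to $x+\theta+\theta^2Z_j$ with $Z_j\sim\rho_j$, and move back to $x$.
\item At date $(1-\lambda)n+1$ they jump by $z$, where $z=0$ with probability $1/2$ and $z=z_\pm$ with probability $p_\pm/2$. Then they stay constant.
\end{enumerate}
These marginals are computable in polynomial time and have at most six atoms. Let $\pi_0>0$ be the probability of surviving phase (2). It depends only on $F$. Conditionally on this event, the probability of absorption in phase (3) is at most $\varepsilon$.

\medskip
\emph{Step 2: all martingales with these marginals.} Let $\Q\in\mathcal M(\mu_1,\dots,\mu_n)$. As $\pm R$ are the extreme points of $[-R,R]$, they are absorbing under $\Q$. At a date where the mass at one of them does not increase, no living path can reach it.

At a move date, only one of the two masses increases and there is only one living target. This includes the moves back to $x$, since they all start above $x$. So each move has the same conditional law under $\Q$ as in Step 1. At every other date, either the living paths start from a single point, or the marginal does not change and the path stays constant. Consequently
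\begin{equation}\label{eq_pairs}
\text{the law of }(S_{t-1},S_t)\text{ does not depend on }\Q,\qquad t=2,\dots,n.
\end{equation}
In Case 2, by \eqref{eq_local} and \eqref{eq_pairs}, the term $q$ contributes a constant that is computable in polynomial time. We may therefore assume in Case 2 that $F=\widetilde F$.

Write $\PP$ and $\E$ for $\Q$ conditioned on surviving phase (2). For paths that are alive at the relevant date, read off $Z_j$ from block $j$ and put $B:=\one_{\{z\ne0\}}$. For paths absorbed earlier, draw $Z_j\sim\rho_j$ and a fair bit $B$ independently. The marginals and the martingale property show that $(Z,B)$ is feasible. Hence $J(\Q):=\E[BT]$ lies in $[-G,G]$. We claim that
\begin{equation}\label{eq_J}
\sup_\Q J(\Q)=G+O(n^3\theta),\qquad\inf_\Q J(\Q)=-G+O(n^3\theta).
\end{equation}

To prove this, we use the following \emph{correction}. Let $Y\sim\rho$, and let $E$ be an event of probability at least $1-\varepsilon$. The law $\nu$ of $Y$ given $E$ satisfies $(1-\varepsilon)\nu\le\rho$. Replace $Y$, with probability $\varepsilon$, by an independent draw from
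\begin{equation}\label{eq_corr}
\varepsilon^{-1}\big(\rho-(1-\varepsilon)\nu\big).
\end{equation}
The new variable has law $\rho$ given $E$. If $\rho$ and $\nu$ are centred, so is \eqref{eq_corr}.

Given a feasible pair $(Z^*,B^*)$, run the process of Step 1 with independent randomness for the moves. In block $j$ use $Z_j^*$, corrected with respect to the event $E$ of being alive at that date. This event depends only on $Z^*_1,\dots,Z^*_{j-1}$ and on the auxiliary randomness, so $\nu$ is centred. In phase (4), use the corrected $B^*$ to decide whether to jump, and choose $z_\pm$ independently with probabilities $p_\pm$.

By induction over the dates, this process is a martingale with the prescribed marginals. With conditional probability at least $1-(k+2)\varepsilon$, it survives and no variable is replaced. As $|T|\le k$, its law $\Q$ satisfies
\[
\Big|J(\Q)-\E\Big[B^*\sum_jZ_j^*\Big]\Big|\le2k(k+2)\varepsilon .
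\]
This proves \eqref{eq_J}.

\medskip
\emph{Step 3: expansion of the payoff.} Put $\sigma:=\theta^2/n$ in Case 1 and $\sigma:=2\theta^3$ in Case 2. A completed block contributes
\[
\theta^2+\theta^4Z_j^2+(\theta+\theta^2Z_j)^2=2\theta^2+2\theta^3Z_j+2\theta^4Z_j^2
\]
to $V$. The variable $Z_j$ shifts $A$ by $\theta^2Z_j/n$ and does not affect $M$. All statistics stay in a compact convex subset of $D$ that depends only on $F$, and $F$ is Lipschitz there. We distinguish three kinds of paths.

A path absorbed in phase (2) is determined by its absorption date. The contribution of these paths to $\E_\Q[c_F]$ does not depend on $\Q$.

For a path absorbed in phase (3), at date $t$ say, replace $Z_j$ by zero in all completed blocks. The new path is a function of $(t,S_{t-1},S_t)$, whose law is fixed by \eqref{eq_pairs}. The replacement changes $A$ by $O(k\theta^2/n)$ and $V$ by $O(k\theta^3)$. It thus changes the payoff by $O(n^2\sigma)$, where in Case 2 we use that $F$ does not depend on $a$. These paths have probability at most $\varepsilon$. So they contribute a constant, up to an error $O(n^3\sigma\theta)$.

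Let $\mathcal S$ be the event that the path is never absorbed. On $\mathcal S$,
\[
(A,V,M,S_n)=\bar\omega(z)+\big(\theta^2T/n,\ 2\theta^3T+O(k\theta^4),\ 0,\ 0\big),
\]
where $\bar\omega(z)$ denotes the statistics of the surviving path with all $Z_j=0$ and final jump $z$. We have $\bar\omega(z)=\omega(z)+O(1/L+k\theta)$. For large $L$ and $L'$, all these points lie in a neighbourhood of $\omega(z)$ on which $F$ is a polynomial. Moreover, the rational number
\[
\kappa:=p_-\phi(\bar\omega(z_-))+p_+\phi(\bar\omega(z_+))-\phi(\bar\omega(0))
\]
is then bounded away from zero by a constant that depends only on $F$. In both cases, Taylor's formula gives
\[
c_F=F(\bar\omega(z))+\sigma\,T\,\phi(\bar\omega(z))+O(n^3\sigma\theta)\quad\text{on }\mathcal S .
\]
The expectation of the first term on $\mathcal S$ is fixed by $\mu_n$. By the martingale property, the conditional probability of $z=z_\pm$ given the earlier path is $p_\pm$ times that of $B=1$. Hence
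\[
\E\big[T\phi(\bar\omega(z));\mathcal S\big]=\phi(\bar\omega(0))\,\E[T;\mathcal S]+\kappa\,\E[BT;\mathcal S]=\kappa J(\Q)+O(k\varepsilon),
\]
where we used $\E[T]=0$ and $\PP(\mathcal S)\ge1-\varepsilon$. Adding the three contributions, we obtain
\begin{equation}\label{eq_expansion}
\E_\Q[c_F]=C+\pi_0\sigma\big(\kappa J(\Q)+O(n^3\theta)\big)\quad\text{for all }\Q\in\mathcal M(\mu_1,\dots,\mu_n).
\end{equation}
Here $C$ does not depend on $\Q$ and is a sum of polynomially many explicit rational terms.

\medskip
\emph{Step 4: conclusion.} By \eqref{eq_J}, \eqref{eq_expansion} and the choice of $\theta$,
\[
\underline P(c_F)=C-\pi_0\sigma|\kappa|\,\big(G+O(\delta/L')\big).
\]
Choose $L'$ so large that the error term is less than $\delta$ in absolute value. By Proposition~\ref{prop_core}, the word belongs to $\mathsf L$ if and only if
\[
\underline P(c_F)\le C-\pi_0\sigma|\kappa|\gamma .
\]
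The marginals and this threshold are computable in polynomial time. Together with Section~\ref{sec_upper}, this proves (ii). \qed

\section{Proof of Theorem~\ref{thm_cubic}}\label{sec_cubic}
The space bound was shown in Section~\ref{sec_upper}. For hardness, take $W$ and $U$ from Lemma~\ref{lem_game} and put $\Gamma:=W^\top W$. Then $\sum_{i,j}|\Gamma_{ij}|\le36\ell$, and $|W\xi|^2\le36\ell$ for all sign vectors $\xi$. Let
\[
\theta:=\frac1{L\ell r^2},\qquad\varepsilon:=4r\theta,
\]
where $L$ is a large absolute integer. The constants in $O(\cdot)$ are now absolute.

We use moves as in Section~\ref{sec_embed}, with absorbing levels $\pm1$. The marginals are those of the following martingale, which starts at $S_1=0$. If $j\in U$, a living path jumps at date $2j$ to $\pm\theta$ with equal probabilities. If $j\notin U$, it moves at date $2j$ to $2\theta$ with probability $1/2$ and stays at $0$ otherwise. At date $2j+1$ it moves to $0$. Each marginal has at most four atoms, and the total probability of absorption is at most $\varepsilon$.

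Let $\Q$ be any martingale law with these marginals. Put $\xi_j:=S_{2j}/\theta-\one_{\{j\notin U\}}$ if the path is alive at date $2j$, and let $\xi_j$ be an independent fair sign otherwise. For $j\in U$ no mass is absorbed at date $2j$, so $\xi$ is a play. In particular, $\E[\xi_i\xi_j]=0$ whenever $i<j$ and $j\in U$. The marginals also give $\E[\xi_i]=O(\varepsilon)$ for every $i$.

For $j\notin U$, the mass at $+1$ does not increase at date $2j$. A living path therefore passes from $0$ to a point of $\{-1,0,2\theta\}$. With $\chi(x):=x^2+x$, it follows that
\[
\beta_j:=\one_{\{S_{2j}=2\theta\}}=\frac{\chi(S_{2j})-\chi(S_{2j-1})}{\chi(2\theta)}\qquad\Q\text{-a.s.}
\]
We have $\xi_j=2\beta_j-1$ outside an event of probability at most $\varepsilon$. On $\{\beta_j=1\}$, the path is alive at all earlier dates. Hence, for $i<j$,
\[
\E[\xi_i\xi_j]=2\,\E_\Q\big[\big(S_{2i}/\theta-\one_{\{i\notin U\}}\big)\beta_j\big]+O(\varepsilon).
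\]
Define the cubic polynomial
\[
\tilde c(x):=\operatorname{tr}\Gamma+4\sum_{j\notin U}\sum_{i<j}\Gamma_{ij}\Big(\frac{x_{2i}}\theta-\one_{\{i\notin U\}}\Big)\frac{\chi(x_{2j})-\chi(x_{2j-1})}{\chi(2\theta)} .
\]
Since $|W\xi|^2=\operatorname{tr}\Gamma+2\sum_{i<j}\Gamma_{ij}\xi_i\xi_j$, we have shown that
\begin{equation}\label{eq_cubic}
\E_\Q[\tilde c(S)]=\E\big[|W\xi|^2\big]+O(\ell\varepsilon).
\end{equation}
If the word is not in $\mathsf L$, this gives $\underline P(\tilde c)\ge1/2-O(\ell\varepsilon)$.

If the word is in $\mathsf L$, take a play $\xi^*$ as in Lemma~\ref{lem_game}(a). For $j\in U$, let living paths jump to $\theta\xi_j^*$. For $j\notin U$, correct $\xi_j^*$ as in \eqref{eq_corr} with respect to the event of being alive, and move to $2\theta$ exactly when the corrected sign is $+1$. All moves use independent randomness. This defines a martingale with the prescribed marginals, and $\xi=\xi^*$ with probability at least $1-(r+1)\varepsilon$. By \eqref{eq_cubic}, $\underline P(\tilde c)\le O(\ell r\varepsilon)$.

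For large $L$ we thus have $\underline P(\tilde c)\le1/8$ for words in $\mathsf L$, and $\underline P(\tilde c)\ge3/8$ for all other words. The absolute sum of the coefficients of $\tilde c$ is at most an integer $K=O(\ell\theta^{-2})$, which is polynomial in the length of the word. Put $c:=\tilde c/K$ and repeat the last marginal until $n^\alpha>8K$. This takes polynomially many dates and does not change the value. An approximation of $\underline P(c)$ up to $n^{-\alpha}$ now decides whether the word is in $\mathsf L$. \qed

\begin{thebibliography}{99}
\bibitem{ab} J.~M. Altschuler and E.~Boix-Adser\`a. Hardness results for multimarginal optimal transport problems. \emph{Discrete Optim.}, 42:100669, 2021.
\bibitem{arora} S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.
\bibitem{bhp} M.~Beiglb\"ock, P.~Henry-Labord\`ere, and F.~Penkner. Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.}, 17:477--501, 2013.
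\bibitem{bp} M.~Braverman and K.~Pasricha. The computational hardness of pricing compound options. In \emph{Proceedings of ITCS}, 2014.
\bibitem{cjs} P.~Chalasani, S.~Jha, and I.~Saias. Approximate option pricing. \emph{Algorithmica}, 25:2--21, 1999.
\bibitem{ck} A.~M.~G. Cox and S.~K\"allblad. Model-independent bounds for Asian options: a dynamic programming approach. \emph{SIAM J. Control Optim.}, 55:3409--3436, 2017.
\bibitem{cot} A.~M.~G. Cox, J.~Ob{\l}\'oj, and N.~Touzi. The Root solution to the multi-marginal embedding problem: an optimal stopping and time-reversal approach. \emph{Probab. Theory Related Fields}, 173:211--259, 2019.
\bibitem{ek} S.~Eckstein and M.~Kupper. Computation of optimal transport and related hedging problems via penalization and neural networks. \emph{Appl. Math. Optim.}, 83:639--667, 2021.
\bibitem{ekk} L.~Engstr\"om, S.~K\"allblad, and J.~Karlsson. Computation of robust option prices via structured multi-marginal martingale optimal transport. arXiv:2406.09959, 2024.
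\bibitem{fj} J.~Fearnley and M.~Jurdzi\'nski. Reachability in two-clock timed automata is PSPACE-complete. \emph{Inform. and Comput.}, 243:26--36, 2015.
\bibitem{go} G.~Guo and J.~Ob{\l}\'oj. Computational methods for martingale optimal transport problems. \emph{Ann. Appl. Probab.}, 29:3311--3347, 2019.
\bibitem{hk} C.~Haase and S.~Kiefer. The odds of staying on budget. In \emph{Proceedings of ICALP}, 2015.
\bibitem{hlost} P.~Henry-Labord\`ere, J.~Ob{\l}\'oj, P.~Spoida, and N.~Touzi. The maximum maximum of a martingale with given $n$ marginals. \emph{Ann. Appl. Probab.}, 26:1--44, 2016.
\bibitem{nst} M.~Nutz, F.~Stebegg, and X.~Tan. Multiperiod martingale transport. \emph{Stochastic Process. Appl.}, 130:1568--1615, 2020.
\bibitem{papa} C.~H. Papadimitriou. Games against nature. \emph{J. Comput. System Sci.}, 31:288--301, 1985.
\bibitem{schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
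\bibitem{sester} J.~Sester. A multi-marginal c-convex duality theorem for martingale optimal transport. arXiv:2305.03344, 2023.
\bibitem{shamir} A.~Shamir. IP = PSPACE. \emph{J. ACM}, 39:869--877, 1992.
\bibitem{stebegg} F.~Stebegg. Model-independent pricing of Asian options via optimal martingale transport. arXiv:1412.1429, 2014.
\bibitem{strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.
\bibitem{travers} S.~Travers. The complexity of membership problems for circuits over sets of integers. \emph{Theoret. Comput. Sci.}, 369:211--229, 2006.
\end{thebibliography}

\end{document}
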